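# A sharp phase transition for iterative hard thresholding from arbitrary starting points with highly undersampled heavy-tailed measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis and Thompson analysed Iterative Hard Thresholding (IHT) for Gaussian matrices by confining its stepsize to a window, and asked what can be guaranteed for other ensembles. We determine how far such guarantees can go for $n\times N$ matrices with i.i.d. symmetric entries of finite fourth moment whose tails are heavier than Gaussian. We consider a constant stepsize, a $k$-sparse signal independent of the matrix, and recovery from every starting point. The dimensions first grow proportionally, and then $n/N\to0$. In this limit we find the phase transition and, near it, both ends of the stepsize window and the noise stability factor, all with exact constants. For Laplace entries the transition is at
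$$n\sim 2^{-1/3}\,k\ln^{5/3}(N/k).$$
This lies strictly between the order $k\ln(N/k)$ of $l_1$-minimization and the order $k\ln^2(N/k)$ of the restricted isometry property. Just beyond the transition, every stepsize produces either a spurious fixed point or a divergent sequence.

## 1 Introduction

The basic problem of compressed sensing is to find a $k$-sparse vector $x^*\in\mathbb R^N$ from
$$b=Ax^*+e\in\mathbb R^n,\qquad 0<2k\le n\le N,$$
where $e$ is noise. Iterative Hard Thresholding (IHT) [5] alternates a gradient step of length $\alpha$ with the deletion of all but the $k$ largest entries. Its standard guarantees rest on the restricted isometry property (RIP), and were quantified for Gaussian matrices in [4].

Cartis and Thompson [7] took a different route. They showed that IHT converges when $\alpha<1/(1+U_{2k})$, where $U_{2k}$ is the upper RIP constant. They then used the independence of $x^*$ and $A$ to exclude fixed points far from $x^*$ when $\alpha$ is not too small. Neither step depends on the starting point, so inside the resulting window IHT succeeds from every start. Their quantitative results concern Gaussian matrices, and other ensembles are left open in [7, Section 6].

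For $l_1$-minimization the ensemble matters little. Its phase transition for a fixed signal is the same for all symmetric entry distributions with more than four moments [17], and Laplace matrices give uniform recovery from $O(k\ln(N/k))$ measurements (see [8]). However, Laplace matrices satisfy the RIP only from order $k\ln^2(N/k)$ measurements [1].

To our knowledge, the RIP gives the best previous guarantee for IHT with such matrices. Foucart and Lecué [9] reach the optimal order by changing the algorithm. Jain, Tewari and Kar [11] allow large restricted condition numbers by keeping more than $k$ entries. The bounds of Oymak, Recht and Soltanolkotabi [16] concern light-tailed and structured matrices. Kelner et al. [12] give a semi-random example on which IHT fails to converge.

We use the same asymptotic framework as [7].

**Definition 1.1 (Proportional growth).** We let $k,n,N\to\infty$ with $n/N\to\delta>0$ and $k/n\to\rho\in(0,1/2]$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ in this limit.

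The paper makes three contributions, all for i.i.d. symmetric entries with a finite fourth moment.

**1) We locate both ends of the stepsize window.** Let $\tau=2\rho\ln(1/(\delta\rho))$, and let $V$ be the tail parameter defined in (4.1). When $\delta$ and $\tau$ are small and $V$ is large, the window is
$$\sqrt\tau<\alpha<2/V,$$
up to factors arbitrarily close to $1$. Below it we construct spurious fixed points, and above it divergent sequences. The lower end does not depend on the entry distribution. The upper end is twice the limit allowed in [7].

**2) We obtain the exact phase transition for heavy tails as $\delta\to0$.** It is the solution of $\tau V^2=4$. For Laplace entries this gives $\rho\sim2^{1/3}\ln^{-5/3}(1/\delta)$, and we give the corresponding formulas for Weibull and power tails. The constant $U_{2k}$ tends to infinity along these curves, so no condition of bounded RIP constants can reach them. For these tails, recovery of all signals at once already fails at a smaller order of $\rho$. The independence assumption of [7] therefore changes the order of the number of measurements.

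**3) We obtain the exact stability factor for Gaussian noise.** For a fixed ratio $\alpha/\sqrt\tau>1$ inside the window, the worst limiting error over signals and starting points tends to $(\alpha^2/\tau-1)^{-1/2}$ times the noise level as $\delta,\tau\to0$.

The lower bounds concern recovery from every starting point, which is what the method of [7] delivers. They do not show failure from the particular start $x^0=0$. They are proved from the transition up to $\rho$ of order $1/\ln(1/\delta)$.

**Outline.** Section 2 describes the algorithm. Section 3 gives deterministic conditions for success and failure, and Section 4 quantifies them. The main results are stated, discussed and proved in Section 5, and Section 6 concludes.

**Notation.** We write $\Sigma_s$ for the $s$-sparse vectors, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_{(s)}$ for the Euclidean norm of the $s$ entries of $v$ of largest modulus. The restriction of $v$ to $\Gamma$ is $v_\Gamma$, padded with zeros where needed. The matrix $A_\Gamma$ consists of the columns $a_j$, $j\in\Gamma$. We fix $\Lambda\supseteq\operatorname{supp}x^*$ with $|\Lambda|=k$. A signal is *flat* if it has $k$ nonzero entries of equal modulus. The numbers $1-L_s$ and $1+U_s$ are the minimum and maximum of $\|Av\|^2$ over unit vectors $v\in\Sigma_s$.

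## 2 Iterative hard thresholding

Let $g(x)=A^T(b-Ax)$. Let $H_k(v)$ be the set of vectors $v_\Gamma$, where $\Gamma$ indexes $k$ entries of largest modulus. These are the points of $\Sigma_k$ nearest to $v$.

**Algorithm 2.1 (IHT [5]).** Given $\alpha>0$ and $x^0\in\Sigma_k$, choose
$$x^{m+1}\in H_k\big(x^m+\alpha g(x^m)\big),\qquad m\ge0.$$

We call any such $(x^m)$ an *IHT sequence*. Our stepsizes may be too long for the residual to decrease monotonically, so fixed points must be generalized.

**Definition 2.2.** A pair $(x,y)$ is *stable* if $y\in H_k(x+\alpha g(x))$ and $x\in H_k(y+\alpha g(y))$. A point $x$ is a *strict fixed point* if $H_k(x+\alpha g(x))=\{x\}$.

## 3 Deterministic conditions for success and failure

### 3.1 A stable pair condition

Write $e=\sigma z$ with $\sigma\ge0$, and let $B=[A_\Lambda\;\,z]$. For $\theta,\eta>0$ consider the following conditions.

- **(C1)** $\|B^TB-I\|\le\theta$.
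- **(C2)** $\|B^TAw\|\le\theta(\|w\|+\eta\|Aw\|)$ for all $w\in\Sigma_k$ with $w_\Lambda=0$.
- **(C3)** $L_{2k}\le\eta$.

None of them bounds $U_{2k}$.

**Theorem 3.1.** For each $\varepsilon\in(0,1)$ there are $\eta_0,C_0>0$ with the following property. Suppose that (C1)–(C3) hold and that
$$\theta\le\alpha\le\eta\le\eta_0,\qquad \alpha(1+U_{2k})\le2-\varepsilon,\qquad a:=\theta/\alpha+C_0\sqrt\eta<1.$$
Then every stable pair $(x,y)$ satisfies $\|x-x^*\|\le a\sigma/\sqrt{1-a^2}$.

**Proof.** Implied constants depend only on $\varepsilon$. Let $S$ and $T$ be the sets of size $k$ selected in forming $x$ and $y$ respectively. Put
$$h=x^*-x^*_{S\cap T},\qquad u=x-x^*_{S\cap T},\qquad v=y-x^*_{S\cap T},$$
$$f=Ah+e,\qquad R=(\|h\|^2+\sigma^2)^{1/2}.$$
Then $u$ is supported on $S$, $v$ is supported on $T$, and stability gives
$$(v-u)_T=\alpha\big(A^T(f-Au)\big)_T,\qquad (u-v)_S=\alpha\big(A^T(f-Av)\big)_S.\tag{3.1}$$

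Let $u_1,v_1$ be the restrictions of $u,v$ to $\Lambda$, and $u_2,v_2$ their restrictions to $\Lambda^C$. For $j=1,2$ define $M_j\ge0$ by
$$M_j^2=\frac{\|u_j-v_j\|^2}{\alpha}+2\langle Au_j,Av_j\rangle\ \ge\ \frac{\varepsilon\|u_j-v_j\|^2}{2\alpha}+\frac{\|A(u_j+v_j)\|^2}2.\tag{3.2}$$
The inequality follows from polarization and the stepsize bound. Since $\|A(u_j-v_j)\|^2\le2\|u_j-v_j\|^2/\alpha$, (3.2) and (C3) give
$$\|u_j-v_j\|=O(\sqrt\alpha)M_j,\qquad \|u_j\|,\ \|v_j\|,\ \|Au_j\|,\ \|Av_j\|=O(M_j).$$
Take inner products of the two equations in (3.1) with $v_j$ and $u_j$ respectively, and add. This yields
$$M_j^2=\langle Av_j,f-Au_{3-j}\rangle+\langle Au_j,f-Av_{3-j}\rangle.\tag{3.3}$$

*Upper bound on the entries outside $\Lambda$.* The vectors $f-Au_1$ and $f-Av_1$ are images under $B$ of vectors of norm at most $R+O(M_1)$. So (C2) and (3.3) give
$$M_2^2\le\theta\big(R+O(M_1)\big)\big(\|u_2\|+\|v_2\|+O(\eta)M_2\big).\tag{3.4}$$
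In particular $M_2=O(\theta)(R+M_1)$. For $j=1$, (C1) and (C2) give
$$M_1^2\le\langle u_1+v_1,h\rangle+O(\theta)M_1(R+M_2).$$
The vector $h$ vanishes on $S\cap T$, and at any other index at most one of $u,v$ is nonzero. Hence
$$\langle u_1+v_1,h\rangle\le\|u_1-v_1\|R=O(\sqrt\alpha)M_1R.$$
For small $\eta_0$ these estimates imply
$$M_1=O(\sqrt\eta)R,\qquad M_2=O(\theta)R.\tag{3.5}$$

Let $t=\|u_2+v_2\|/2=O(\theta)R$. Both $\|u_2\|$ and $\|v_2\|$ are at most $t+O(\sqrt\eta)\theta R$. Substituting into (3.4), and using (3.2) and (C3), we get
$$2(1-\eta)t^2\le2\theta Rt+O(\sqrt\eta)\theta^2R^2.$$
Therefore
$$\max(\|u_2\|,\|v_2\|)\le(1+O(\sqrt\eta))\theta R.\tag{3.6}$$

*Lower bound on the entries outside $\Lambda$.* By (C1), (C2) and (3.5), both $g(x)_\Lambda$ and $g(y)_\Lambda$ are within $O(\sqrt\eta)R$ of $h$. Since $|S\setminus\Lambda|=|\Lambda\setminus S|$, the choice of $S$ implies
$$\|u_2\|=\|x_{S\setminus\Lambda}\|\ge\|(y+\alpha g(y))_{\Lambda\setminus S}\|.$$
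On $T\setminus S$ we have $y=\alpha g(x)$, and on $(S\cup T)^C$ we have $y=0$. Thus
$$\|u_2\|\ge\alpha\big(\|h_{(S\cup T)^C}\|^2+4\|h_{T\setminus S}\|^2\big)^{1/2}-O(\sqrt\eta)\alpha R.$$
The same bound holds for $\|v_2\|$ with $S$ and $T$ exchanged. The two expressions under the square root sum to at least $2\|h\|^2$, so one of them is at least $\|h\|^2$. Comparison with (3.6) gives
$$\|h\|\le(\theta/\alpha+O(\sqrt\eta))R.$$

Finally, $x-x^*=u-h$ and $\|u\|=O(\sqrt\eta)R$. For a suitable $C_0$, both $\|h\|$ and $\|x-x^*\|$ are therefore at most $aR$. The first bound gives $R\le\sigma/\sqrt{1-a^2}$, and the second completes the proof. ∎

### 3.2 A convergence condition and a converse

The next proof uses a symmetric two-step energy, a device from the theory of threshold networks [10, 14].

**Lemma 3.2.** If $L_{2k}<1$ and $\alpha(1+U_{2k})<2$, then every IHT sequence is bounded, and every limit point of $(x^m,x^{m+1})$ is a stable pair.

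**Proof.** On $\Sigma_k\times\Sigma_k$ define
$$\begin{aligned}F(x,y)&=\frac{\|x-y\|^2}{2\alpha}+\langle Ax-b,Ay-b\rangle\\&=\frac{\|x-y\|^2}{2\alpha}-\frac{\|A(x-y)\|^2}4+\Big\|\frac{A(x+y)}2-b\Big\|^2.\end{aligned}$$
This function is symmetric and nonnegative, with bounded sublevel sets. As a function of $y$, it differs from $\|y-x-\alpha g(x)\|^2/(2\alpha)$ by a constant. Its minimizers in $y$ therefore form the set $H_k(x+\alpha g(x))$.

It follows that $F_m=F(x^m,x^{m+1})$ is nonincreasing, so the sequence is bounded. At a limit point $(x,y)$ we have $F(x,y)=\lim F_m$. For each $w\in\Sigma_k$, pass to the limit in $F(x^m,w)\ge F_m$ and $F(x^{m+1},w)\ge F_{m+1}$. This shows that $y$ minimizes $F(x,\cdot)$ and that $x$ minimizes $F(y,\cdot)$. ∎

When $U_{2k}$ is large and $U_2$ is bounded, this stepsize limit is asymptotically exact. The proof views IHT, far from the origin, as a truncated power method (compare [19]).

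**Lemma 3.3.** If $\alpha(U_{2k}-U_2)>2$, then for every $b$ there is an $x^0\in\Sigma_k$ from which every IHT sequence satisfies $\|x^m\|\to\infty$.

**Proof.** Take a unit vector $d\in\Sigma_{2k}$ with $\|Ad\|^2=1+U_{2k}$. Group $2k$ indices containing its support into pairs. Independently and at random, send one index of each pair to $S$ and the other to $T$.

Put $u=d_S$ and $v=-d_T$. Then $u+v$ is a randomly signed sum of disjointly supported $2$-sparse vectors, so $\mathbb E\|A(u+v)\|^2\le1+U_2$. With $Q=I-\alpha A^TA$, some outcome satisfies
$$\langle v,Qu\rangle=\frac\alpha4\big(\|Ad\|^2-\|A(u+v)\|^2\big)>\frac12\ge\|u\|\|v\|.$$
Hence $r:=\|Qu\|_{(k)}/\|u\|>1$.

Let $x^0$ be a large multiple of $u$, and put $c=\alpha A^Tb$ and $s_m=\|x^m\|$. Then $s_1\ge rs_0-\|c\|$. For $m\ge1$ we have $s_m^2=\langle x^m,Qx^{m-1}+c\rangle$, and so
$$s_{m+1}s_{m-1}\ge\langle x^{m-1},Qx^m+c\rangle\ge s_m^2-\|c\|(s_m+s_{m-1}).$$
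Dividing by $s_ms_{m-1}$ and summing gives
$$s_{m+1}/s_m\ge r-2\|c\|\sum_{j=0}^m s_j^{-1}.$$
If $s_0$ is large enough, induction shows that $s_{m+1}/s_m\ge(1+r)/2$ for all $m$. ∎

### 3.3 A construction of spurious fixed points

We obtain exact fixed points by charging a price for each correct index. The exchange inequality in the proof is of the type used by Beck and Eldar [3].

**Lemma 3.4.** Let $\omega>0$ and let $\bar x$ minimize
$$\|Ax-b\|^2+\omega^2|\Lambda\cap\operatorname{supp}x|\quad\text{over }x\in\Sigma_k.\tag{3.7}$$
Then $g(\bar x)$ vanishes on $\operatorname{supp}\bar x$. If $\max_{j\notin\Lambda}|g_j(\bar x)|\ge\mu>0$ and $D=1+U_2$, then $\bar x$ is a strict fixed point for every
$$\alpha<\frac{\mu}{D\sqrt{\mu^2+D\omega^2}}.$$

**Proof.** A minimizer exists because (3.7) reduces to finitely many least squares problems. Write $g=g(\bar x)$ and $\Gamma=\operatorname{supp}\bar x$. Changing entries on $\Gamma$ cannot increase the penalty, so $g_\Gamma=0$. If $|\Gamma|<k$, adding an index $j\notin\Lambda$ with $g_j\ne0$ would lower (3.7). Thus $|\Gamma|=k$.

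Let $t=\min_{i\in\Gamma}|\bar x_i|$ and $j\notin\Gamma$. Delete an entry of modulus $t$ and insert the value $g_j/D$ at $j$. The squared residual changes by at most $Dt^2-g_j^2/D$, so minimality gives
$$g_j^2\le D^2t^2+D\omega^2\mathbf 1_{\{j\in\Lambda\}}.$$
Hence $t\ge\mu/D$, and
$$\frac t{\|g\|_\infty}\ge\frac t{\sqrt{D^2t^2+D\omega^2}}\ge\frac\mu{D\sqrt{\mu^2+D\omega^2}}.$$
For the stated stepsizes we have $\alpha\|g\|_\infty<t$, as required. ∎

## 4 Probabilistic quantification of the conditions

**Roadmap.** We split vectors into a part with few nonzero entries and a part with small entries, as in [13]. Section 4.1 bounds the action of $A$ on each kind of vector. Section 4.2 deduces RIP estimates and (C1)–(C3). Section 4.3 supplies the lower bound $\mu$ needed in Lemma 3.4.

> **A.1** The entries of $\sqrt nA$ are independent copies of a fixed symmetric random variable $X$ with $\mathbb EX^2=1$ and $\mathbb EX^4<\infty$.
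>
> **A.2** The noise is $e=\sigma z$, where $\sigma\ge0$ and $z\sim\mathcal N(0,I/n)$. The objects $A$, $z$ and $x^*$ are independent.

Under A.2 we condition on $x^*$ throughout. With $X_1,X_2,\dots$ independent copies of $X$, define
$$W(u)=\sup\ \mathbb E\Big[\varphi\cdot\Big(\sum_{i=1}^my_iX_i\Big)^2\Big].$$
The supremum is over all $m$, all unit vectors $y\in\mathbb R^m$, and all functions $\varphi=\varphi(X_1,\dots,X_m)\in[0,1]$ with $\mathbb E\varphi\le u$. The function $W$ is nondecreasing and $W(u)/u$ is nonincreasing, so $W$ is continuous on $(0,1]$. Also $u\le W(u)\le1$. Set
$$\ell=\ln\frac1{\delta\rho},\qquad\tau=2\rho\ell,\qquad V=\frac{W(2\delta\rho)}\delta.\tag{4.1}$$

In this section we assume A.1, A.2, $\delta\le1/3$ and $\tau\le1$. The letter $C$ denotes constants depending only on the law of $X$. We use three known facts.

- **(F1)** [2, 18] Consider $m_1\times m_2$ matrices with i.i.d. centred entries of variance $s^2$ and finite fourth moment, where $m_2/m_1\to r\in(0,1]$. Their largest and smallest singular values, divided by $\sqrt{m_1}$, tend in probability to $s(1\pm\sqrt r)$.
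- **(F2)** [6, Theorem 6.10] A convex $1$-Lipschitz function of independent variables in $[-K,K]$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(8K^2))$.
- **(F3)** [15, Theorem 3.1] Suppose that $\sqrt nG\in\mathbb R^{n\times s}$ has i.i.d. isotropic rows $Y$ with $\mathbb E\langle Y,v\rangle^4\le h^2\|v\|^4$ for all $v$, where $h>1$. With probability at least $1-\beta$, the least eigenvalue of $G^TG$ is at least $1-7h\sqrt{(s+2\ln(2/\beta))/n}$.

Let $A^\circ$ be obtained from $A$ by replacing each $X_{ij}$ with $X_{ij}\mathbf 1_{\{|X_{ij}|\le K\}}$. By (F1), for any $\zeta>0$ we can fix $K$, depending on $\zeta$ and $\delta$, so that
$$\|A-A^\circ\|\le\zeta\quad\text{w.h.p.}\tag{4.2}$$

### 4.1 Two uniform bounds

The probability bounds in the next two lemmas are uniform over the seminorms and subspaces involved. We may therefore apply them to $A_{\Lambda^C}$ conditionally on $B$.

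**Lemma 4.1 (Vectors with few entries).** For each $\zeta>0$ there is $\gamma>0$, depending only on $\zeta$, $\delta$ and the law of $X$, with the following property. Let $G$ be a fixed submatrix of $A$ or $A^T$. Let $\nu\le\|\cdot\|$ be a seminorm, and put $\bar\nu=\max_{\|v\|=1}\mathbb E\nu(Gv)$. Then w.h.p.
$$\nu(Gv)\le(\bar\nu+\zeta)\|v\|\quad\text{for all }v\in\Sigma_{\gamma n}.$$

**Proof.** Apply (4.2) with $\zeta/3$. Symmetry gives $\mathbb E[G\mid G^\circ]=G^\circ$, so $\mathbb E\nu(G^\circ v)\le\bar\nu\le\sqrt{N/n}$ for unit $v$. By (F2),
$$\mathbb P\big(\nu(G^\circ v)>\bar\nu+\zeta/3\big)\le\exp\big(-n\zeta^2/(72K^2)\big).$$
Take a $\kappa$-net of the unit sphere on every support of size $\lfloor\gamma n\rfloor$. Passing from the nets to the spheres costs a factor $(1-\kappa)^{-1}$, which adds at most $\zeta/3$ for small fixed $\kappa$. The nets contain at most $\binom N{\lfloor\gamma n\rfloor}(3/\kappa)^{\gamma n}$ points, so the union bound succeeds for small $\gamma$. ∎

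Call $v$ *$\gamma$-spread* if $\|v\|\le1$ and $\|v\|_\infty\le(\gamma n)^{-1/2}$. Separating the large entries splits any unit vector as
$$v=v'+v'',\qquad v'\ \gamma\text{-spread},\quad v''\in\Sigma_{\gamma n},\tag{4.3}$$
where the two parts have disjoint supports.

**Lemma 4.2 (Spread vectors).** Fix $\gamma,t>0$ and $\kappa\in(0,1/8]$. Let $\mathcal P$ be a deterministic family of pairs of subspaces $(Y,Z)$ of $\mathbb R^n$ and $\mathbb R^N$ such that
$$\sum_{(Y,Z)\in\mathcal P}(3/\kappa)^{\dim Y+\dim Z}\le\exp(nt^2/2).$$
Then w.h.p. $\langle y,Aw\rangle\le(1+4\kappa)t$ for all $(Y,Z)\in\mathcal P$ and all $\gamma$-spread $y\in Y$, $w\in Z$.

**Proof.** The $\gamma$-spread vectors of a subspace form a symmetric convex body. In the norm which it defines, this body has a $\kappa$-net of at most $(3/\kappa)^{\dim}$ points. The supremum in question is at most $(1-2\kappa)^{-1}$ times the maximum over these nets.

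Apply (4.2) with $\zeta=\kappa t/2$. The truncated variable satisfies $\ln\mathbb E\exp(sX^\circ)\le\frac12s^2\cosh(sK)$. For spread $y$ and $w$, the coefficients $t\sqrt n\,y_iw_j$ tend to zero uniformly. Hence
$$\ln\mathbb E\exp\big(nt\langle y,A^\circ w\rangle\big)\le nt^2/2+o(n).$$
By Markov's inequality and a union bound, w.h.p. $\langle y,A^\circ w\rangle\le(1+\kappa/2)t$ on all the nets. Finally, $(1+\kappa)/(1-2\kappa)\le1+4\kappa$. ∎

### 4.2 RIP constants and conditions (C1)–(C3)

**Lemma 4.3.** For each fixed $\zeta\in(0,1)$, w.h.p.
$$U_2\le\zeta,\qquad L_{2k}\le C\sqrt\tau,\qquad V-\zeta\le1+U_{2k}\le(\sqrt V+C)^2.$$

**Proof.** The first bound follows from Lemma 4.1 with $G=A$ and $\nu=\|\cdot\|$. For the second, apply (F3) to every set of $2k$ columns, with $h^2=\max(3,\mathbb EX^4)$ and $\beta=\exp(-k)/\binom N{2k}$.

For the lower bound on $U_{2k}$, choose $y\in\mathbb R^m$ and $\varphi$ with $\mathbb E\varphi<2\delta\rho$ that nearly attain $W(2\delta\rho)$. Pad $y$ with zeros, and let $\varphi_j$ be the value of $\varphi$ on the first $m$ entries of $\sqrt na_j$. By the law of large numbers, w.h.p. $\sum_j\varphi_j\le2k$ and
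$$1+U_{2k}\ge\|A^Ty\|_{(2k)}^2\ge\sum_j\varphi_j\langle a_j,y\rangle^2\ge V-\zeta.$$

For the upper bound, first fix a unit vector $y\in\mathbb R^n$. Let $\varphi$ be the conditional probability, given $a_1$, that index $1$ carries one of the $2k$ entries of $A^Ty$ of largest modulus, with ties broken at random. Then $\mathbb E\varphi=2k/N$, so
$$\mathbb E\|A^Ty\|_{(2k)}^2\le(N/n)W(2k/N)\to V.$$
Now split arbitrary unit vectors $y\in\mathbb R^n$ and $w\in\Sigma_{2k}$ as in (4.3):
$$\langle y,Aw\rangle=\langle y'',Aw\rangle+\langle y',Aw''\rangle+\langle y',Aw'\rangle.$$
For small $\gamma$, Lemma 4.1 bounds the first term by $\sqrt V+1$ and the second by $2$. Lemma 4.2 bounds the third by $C$. Here we take $Y=\mathbb R^n$, let $Z$ range over the coordinate subspaces of dimension $2k$, and set $\kappa=1/8$. ∎

**Lemma 4.4.** For each $\eta\in(0,1)$, if $\delta$ and $\tau$ are small enough, then (C1)–(C3) hold w.h.p. with $\theta=(1+\eta)\sqrt\tau$.

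**Proof.** Condition (C3) follows from Lemma 4.3. Note that $\rho/\tau=1/(2\ell)$ is small when $\delta$ is small.

The norm of $z$ tends to $1$, and the norm of its projection onto the range of $A_\Lambda$ tends to $\sqrt\rho$. With (F1), this gives $\|B^TB-I\|\le5\sqrt\rho$ w.h.p., and hence (C1).

For (C2), let $Y$ be the range of $B$. Choose $\gamma$ so small that the following hold w.h.p.

1. Every unit $y\in Y$ satisfies $\|y\|_{(\gamma n)}\le C\sqrt\rho$. This follows from (C1), from Lemma 4.1 for $G=A_\Lambda^T$, and from $\|z\|_{(\gamma n)}^4\le\gamma n\sum_iz_i^4\to3\gamma$.
2. Every unit $v\in\Sigma_{\gamma n}$ vanishing on $\Lambda$ satisfies $\|Av\|\le2$, and the projection of $Av$ onto $Y$ has norm at most $C\sqrt\rho$. This is Lemma 4.1 for $G=A_{\Lambda^C}$, conditionally on $B$.
3. There are at most $\exp(k)$ sets of at most $\gamma n$ rows.

Take unit vectors $y\in Y$ and $w\in\Sigma_k$ with $w_\Lambda=0$, and split them as in (4.3). By items 1 and 2,
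$$\begin{aligned}\langle y,Aw\rangle&=\langle y',Aw'\rangle+\langle y'',Aw'\rangle+\langle y,Aw''\rangle\\&\le\langle y',Aw'\rangle+C\sqrt\rho\,(1+\|Aw\|).\end{aligned}$$
The vector $y'$ lies in one of the subspaces obtained from $Y$ by zeroing at most $\gamma n$ coordinates. These have dimension at most $k+1$ and are independent of $A_{\Lambda^C}$. Pair them with all $k$-dimensional coordinate subspaces outside $\Lambda$. For small $\delta$ and large $n$, the logarithm of the sum in Lemma 4.2 is at most
$$2k+k\ln(N/k)+(2k+1)\ln(3/\kappa)\le(1+\kappa)^2n\tau/2.$$
Consequently, w.h.p. and uniformly in $w$,
$$\|B^TAw\|\le\|B\|\Big[(1+4\kappa)(1+\kappa)\sqrt\tau+C\sqrt\rho\,(1+\|Aw\|)\Big].$$
Taking $\kappa=\eta/20$ and $\delta$ small gives (C2). ∎

### 4.3 Columns correlated with the data

**Lemma 4.5.** Let $x^*$ be flat. Fix $s>0$ and put $\pi_s=\mathbb P(Z>s+1)$, where $Z$ is standard Gaussian. W.h.p. there is a vector $v$ with $v_\Lambda=0$ and $\|v\|_1=1$ such that
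$$\langle Av,b\rangle\ge\frac{s\|b\|}{\sqrt n},\qquad n\|Av\|^2\le C\Big(s^2+1+\frac\delta{\pi_s}\Big).$$

**Proof.** The entries of $b$ are i.i.d. with $\mathbb Eb_i^4\le C(\mathbb Eb_i^2)^2$. Hence $\beta=b/\|b\|$ satisfies $\|\beta\|_\infty\to0$ in probability. Condition on $b$, which is independent of $A_{\Lambda^C}$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,s]$ and to $1$ on $[s+1,\infty)$. Put $\pi=\mathbb E\chi(Z)\ge\pi_s$. For $j\notin\Lambda$ define
$$S_j=\sqrt n\langle a_j,\beta\rangle,\qquad Y_j=\chi(S_j)a_j,\qquad v_j=\chi(S_j)\Big/\sum_{i\notin\Lambda}\chi(S_i).$$
By the central limit theorem and Chebyshev's inequality, the denominator is $(1+o(1))(N-k)\pi$ in probability. The first claim holds because $S_j\ge s$ whenever $v_j>0$.

Taylor expansion in the $i$th entry of $a_j$ gives, uniformly in $i$,
$$\sqrt n\,(\mathbb EY_j)_i=\beta_i\big(\mathbb E\chi'(S_j)+O(\|\beta\|_\infty)\big).$$
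Moreover,
$$\mathbb E\chi'(S_j)\to\mathbb E\chi'(Z)=\mathbb EZ\chi(Z)\le(s+1)\pi+\mathbb E(Z-s-1)_+\le(s+2)\pi.$$
Thus $\sqrt n\|\mathbb EY_j\|\le(s+3)\pi$ for large $n$.

Now expand $\|\sum_j(Y_j-\mathbb EY_j)\|^2$. W.h.p. all columns have $\|a_j\|^2\le2$, so the diagonal terms sum to at most $CN\pi$. The covariance of $Y_j$ is at most $I/n$. The off-diagonal sum therefore has mean zero and variance at most $2N^2/n$, and is $o(N)$ in probability. Dividing by the denominator of $v_j$ gives
$$\|Av\|\le C(s+1)/\sqrt n+C/\sqrt{N\pi},$$
which proves the second claim. ∎

## 5 Sharp recovery analysis

**Roadmap.** We state the results on the stepsize window first, followed by the phase transition and its explicit forms. Section 5.2 discusses them and Section 5.3 proves them. Two supporting arguments are in the appendices.

### 5.1 Statement of the main results

**Theorem 5.1 (The stepsize window).** Assume A.1 and A.2. For each $\varepsilon\in(0,1/2)$ there is $c_0>0$, depending only on $\varepsilon$ and the law of $X$, such that the following hold w.h.p. for fixed $\delta,\rho,\alpha$ with $\delta\le c_0$ and $\tau\le c_0$.

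**(a) Recovery.** If $(1+\varepsilon)\sqrt\tau\le\alpha\le\min\{(2-\varepsilon)/V,\ c_0\}$, then every IHT sequence satisfies
$$\limsup_{m\to\infty}\|x^m-x^*\|\le(\xi+\varepsilon)\sigma,\qquad\xi=(\alpha^2/\tau-1)^{-1/2}.$$
In particular, $x^m\to x^*$ when $\sigma=0$.

**(b) Spurious fixed points.** Suppose that $x^*$ is flat, that $\|x^*\|\ge\varepsilon\sigma$, and that
$$\alpha\le(1-\varepsilon)\sqrt\tau\,\big(1+\sigma^2/\|x^*\|^2\big)^{1/2}.$$
Then some $\bar x$ with $\|\bar x\|\le\varepsilon\|x^*\|$ is a strict fixed point for every stepsize in $(0,\alpha]$.

**(c) Divergence.** If $\alpha(V-1)>2$, then for every $b$ and every stepsize in $[\alpha,\infty)$, IHT diverges from some starting point.

The restriction $\alpha\le c_0$ in (a) is automatic once $V\ge2/c_0$.

**Definition 5.2 (Phase transitions).** Take $\sigma=0$. Call $(\delta,\rho)$ *weakly recoverable* if there is an $\alpha$ such that, for any signals $x^*$ independent of $A$, w.h.p. every IHT sequence converges to $x^*$. Call it *strongly recoverable* if, for some $\alpha$, w.h.p. this holds for all $x^*\in\Sigma_k$ at once. Let $\rho_W(\delta)$ be the supremum of those $\rho'$ for which every $(\delta,\rho)$ with $\rho\le\rho'$ is weakly recoverable. Define $\rho_S(\delta)$ in the same way from strong recoverability.

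We say that $X$ is *heavier than Gaussian* if
$$\frac{W(u)}{u\ln(1/u)}\to\infty\quad\text{as }u\to0.\tag{5.1}$$

**Theorem 5.3 (The phase transition).** Assume A.1 and (5.1). For small $\delta$, the equation $\tau V^2=4$ has a unique solution $\rho=\hat\rho(\delta)$, and
$$\rho_W(\delta)\sim\hat\rho(\delta)\qquad(\delta\to0).$$
More precisely, for each $\varepsilon\in(0,1/2)$ there is $c_1>0$ such that the following hold for $\delta\le c_1$ and $\sigma=0$.

1. If $\rho\le(1-\varepsilon)\hat\rho(\delta)$, then $(\delta,\rho)$ is weakly recoverable.
2. Suppose that $\rho\ge(1+\varepsilon)\hat\rho(\delta)$ and $\tau\le c_1$, and that $x^*$ is flat and independent of $A$. Then w.h.p., for every $\alpha>0$, there is a starting point from which IHT does not converge to $x^*$.

We evaluate $\hat\rho$ for two classes of tails, with $\lambda>0$ and $t\to\infty$:

- **(T1)** $-\ln\mathbb P(|X|>t)\sim(t/\lambda)^p$, where $0<p<2$.
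- **(T2)** $\mathbb P(|X|>t)\sim(t/\lambda)^{-q}$, where $q>4$.

**Corollary 5.4 (Explicit transitions).** Assume A.1 and let $\delta\to0$. Under (T1),
$$\rho_W(\delta)\sim(2\lambda^4)^{-1/3}\,\big(\ln(1/\delta)\big)^{-(p+4)/(3p)}.$$
Under (T2),
$$\rho_W(\delta)\sim\frac12\left[\frac{4(q-2)^2(3q-4)}{3q^3\lambda^4}\cdot\frac{\delta^{4/q}}{\ln(1/\delta)}\right]^{q/(3q-4)}.$$

The following complement shows that these orders require independence.

**Proposition 5.5 (Signals depending on the matrix).** Assume A.1. As $\delta\to0$, we have $\rho_S(\delta)=O(\ln^{-2/p}(1/\delta))$ under (T1), and $\rho_S(\delta)=O(\delta^{2/(q-2)})$ under (T2). In both cases $\rho_S(\delta)/\rho_W(\delta)\to0$.

### 5.2 Discussion

**Laplace entries.** Here $p=1$ and $\lambda=2^{-1/2}$, so $\rho_W(\delta)\sim2^{1/3}\ln^{-5/3}(1/\delta)$. The window closes at $\alpha\sim2^{2/3}\ln^{-1/3}(1/\delta)$. At that point $U_{2k}\sim2^{1/3}\ln^{1/3}(1/\delta)$, while the columns have norm close to $1$. Thus IHT succeeds from every start although no rescaling of $A$ satisfies an RIP condition with fixed constants.

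**The upper end of the window.** The convergence condition $\alpha(1+U_{2k})<1$ of [7] would lead to the equation $\tau V^2=1$. Under (T1) this loses a factor $4^{1/3}$ in $\rho$. Passing from fixed points to stable pairs recovers this factor, and Theorem 5.1(c) shows that nothing more can be gained.

**The lower end of the window.** Theorem 5.1(a,b) also applies to Gaussian matrices, but the comparison with [7] needs one correction. The tail bound functions in Section 4.2 of the arXiv version of [7] use the entropy $H(\delta\rho)$. The growth rate of $\binom Nk$ per measurement is $H(\delta\rho)/\delta$, as Appendix A of that paper records.

As printed, the lower stepsize limit of [7] tends to $0$ when $\delta\to0$ with $\tau$ fixed, and this is incompatible with Theorem 5.1(b). With the factor $1/\delta$ restored, it tends to $(1+O(\sqrt\tau))\sqrt\tau$. The corrected limit is therefore exact to first order, and Theorem 5.1 extends it to every law satisfying A.1.

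**Noise.** Fix $t=\alpha/\sqrt\tau>1$ and take a flat signal with
$$\|x^*\|=\sigma\big(t^2/(1-\varepsilon)^2-1\big)^{-1/2}.$$
For small $\varepsilon$, Theorem 5.1(b) gives a fixed point with error at least $(1-\varepsilon)\|x^*\|$. This tends to $\xi\sigma$ as $\varepsilon\to0$, so the factor $\xi$ in (a) cannot be reduced.

### 5.3 Proofs of the main results

**Proof of Theorem 5.1(a).** Apply Theorem 3.1 with $\varepsilon/2$ and $\theta=(1+\eta)\sqrt\tau$. The function $a/\sqrt{1-a^2}$ equals $\xi$ at $a=\sqrt\tau/\alpha\le1/(1+\varepsilon)$. By uniform continuity we can fix $\eta\le\min(\eta_0,\varepsilon)$, depending only on $\varepsilon$, such that $a=\theta/\alpha+C_0\sqrt\eta$ satisfies $a<1$ and $a/\sqrt{1-a^2}\le\xi+\varepsilon$.

For small $c_0\le\eta$ we have $\theta\le\alpha\le\eta$, and Lemma 4.4 gives (C1)–(C3). Lemma 4.3 gives
$$\alpha(1+U_{2k})\le(\sqrt{\alpha V}+C\sqrt\alpha)^2\le2-\varepsilon/2.$$
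By Lemma 3.2, every IHT sequence is bounded and each of its limit points belongs to a stable pair. Theorem 3.1 bounds the error of these points. ∎

**Proof of Theorem 5.1(b).** Implied constants depend on $\varepsilon$ and the law of $X$. Scale so that the nonzero entries of $x^*$ are $\pm1$, and put $R=(k+\sigma^2)^{1/2}\le2\sqrt k/\varepsilon$. Apply Lemma 4.4 with $\eta=\varepsilon/10$. Let $\bar x$ minimize (3.7) with $\omega=1+\varepsilon/4$, and let $E=|\Lambda\cap\operatorname{supp}\bar x|$.

Since $g(\bar x)$ vanishes on the support of $\bar x$, we have $\langle A\bar x,b\rangle=\|A\bar x\|^2$. Comparison with $x=0$ in (3.7) then gives $\omega^2E\le\|A\bar x\|^2$. By (C3),
$$\langle\bar x,x^*\rangle\le\sqrt E\,\|\bar x\|\le\frac{\|A\bar x\|^2}{\omega\sqrt{1-\eta}}.$$
Conditions (C1) and (C3) also give $\|A\bar x_{\Lambda^C}\|=O(\|A\bar x\|)$. Since $b=B(x^*_\Lambda,\sigma)$, conditions (C1) and (C2) imply
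$$\|A\bar x\|^2=\langle A\bar x,b\rangle\le\langle\bar x,x^*\rangle+O(\sqrt\tau)R\|A\bar x\|.$$
As $\omega\sqrt{1-\eta}>1$, it follows that $\|A\bar x\|=O(\sqrt\tau)R$. In particular $\|\bar x\|\le\varepsilon\sqrt k$ for small $c_0$.

Apply Lemma 4.5 with $s=(1-\varepsilon/4)\sqrt{2\ell}$. For small $\delta$ we have $\pi_s\ge\delta\rho\exp(\varepsilon\ell/4)$, so
$$k\|Av\|^2\le C\big(\tau+\exp(-\varepsilon\ell/4)\big).$$
This is arbitrarily small for small $c_0$. Also $\|b\|\ge R\sqrt{1-\theta}$ by (C1). Hence
$$\max_{j\notin\Lambda}|g_j(\bar x)|\ge\langle Av,b\rangle-\|Av\|\|A\bar x\|\ge\mu:=(1-\varepsilon/2)\sqrt\tau\,R/\sqrt k.$$
Here $\mu\le2\sqrt\tau/\varepsilon$, and $U_2$ is arbitrarily small by Lemma 4.3. Thus $D\sqrt{\mu^2+D\omega^2}\le1+\varepsilon/3$ for small $c_0$. Since $(1-\varepsilon/2)/(1+\varepsilon/3)>1-\varepsilon$, Lemma 3.4 applies to every stepsize in $(0,\alpha]$. ∎

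**Proof of Theorem 5.1(c).** Lemma 4.3 gives $U_{2k}-U_2\ge V-1-2\zeta$ w.h.p. Take $\zeta$ small and apply Lemma 3.3. ∎

**Proof of Theorem 5.3.** For small $\delta$, the function $\tau V^2$ is continuous and strictly increasing in $\rho$. It tends to $0$ as $\rho\to0$ and is at least $\ln(2/\delta)$ at $\rho=1/2$. So $\hat\rho$ exists and is unique. By (5.1), $V/\tau\to\infty$ uniformly in $\rho$ as $\delta\to0$. At $\rho=\hat\rho$ we therefore have $\tau\to0$ and $V\to\infty$.

We apply Theorem 5.1 with $\varepsilon/8$. For small $\delta$, multiplying $\rho$ by $1\pm\varepsilon$ multiplies $\tau$ by $1\pm\varepsilon+o(1)$. Both $\tau$ and $V$ are nondecreasing in $\rho$.

If $\rho\le(1-\varepsilon)\hat\rho$, then $\sqrt\tau V\le2(1-\varepsilon/4)$ for small $\delta$. The stepsize $\alpha=(1+\varepsilon/8)\sqrt\tau$ satisfies the hypotheses of part (a). This proves claim 1.

If $\rho\ge(1+\varepsilon)\hat\rho$, then $\sqrt\tau V\ge2(1+\varepsilon/5)$ for small $\delta$. The stepsize $\alpha=(1-\varepsilon/8)\sqrt\tau$ satisfies $\alpha V\ge2+\varepsilon/10$. Since $V$ is large, it also satisfies $\alpha(V-1)>2$. Part (b) covers all stepsizes up to $\alpha$, and part (c) covers the rest. This proves claim 2.

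At $\rho=(1+\varepsilon)\hat\rho$ we have $\tau\to0$, so the two claims give $\rho_W\sim\hat\rho$. ∎

**Proof of Corollary 5.4.** Lemma A.1 gives (5.1) and the asymptotics of $V$. Under (T1), the equation $\tau V^2=4$ becomes
$$\lambda^4(2\rho)^3\ell^{1+4/p}\sim4,$$
which forces $\ell\sim\ln(1/\delta)$. Under (T2) it becomes
$$\Big(\frac q{q-2}\Big)^2\lambda^4(2\rho)^{3-4/q}\delta^{-4/q}\ell\sim4,$$
which forces $\ell\sim\frac{3q}{3q-4}\ln(1/\delta)$. Solving for $\rho$ gives the two formulas. ∎

## 6 Conclusions and future directions

For heavy-tailed i.i.d. matrices and small $\delta$, the two obstacles identified in [7] determine the transition for recovery from every starting point. Short steps leave spurious fixed points, at a threshold independent of the entry distribution. Long steps permit divergence, at a threshold set by its tails. The transition occurs where these two thresholds meet.

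Our lower bounds leave open the behaviour from $x^0=0$ and the behaviour of variable stepsize schemes such as Normalised IHT. The exact transition at fixed $\delta$ also remains unknown.

## Appendix A: Asymptotics of $W$

**Lemma A.1.** As $u\to0$, we have $W(u)\sim\lambda^2u\ln^{2/p}(1/u)$ under (T1), and $W(u)\sim\frac q{q-2}\lambda^2u^{1-2/q}$ under (T2).

**Proof.** Rescale so that $\lambda=1$, and let $S=\sum_iy_iX_i$ with $\|y\|=1$. We first use standard truncation and Chernoff arguments to show that $\sup_y\mathbb P(|S|>t)$ satisfies the same relation, (T1) or (T2), as $\mathbb P(|X|>t)$. Only the upper bound needs proof. Fix a small $\varepsilon>0$, on which constants may depend.

*(T1) with $p\le1$.* Put $a=(1-\varepsilon)t^p$. For large $t$,
$$\sum_i\mathbb P(|y_iX_i|>t)\le\sum_i\exp(-a|y_i|^{-p})\le\sum_iy_i^2\exp(-a)=\exp(-a).$$
Let $Z_i=y_iX_i\mathbf 1_{\{|y_iX_i|\le t\}}$ and $\beta=a/t\le1$. Then $\beta|Z_i|\le(1-\varepsilon)|X_i|^p$, so symmetry gives $\mathbb E\exp(\beta Z_i)\le1+Cy_i^2$. Hence $\mathbb P(|\sum_iZ_i|>t)\le C\exp(-a)$.

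*(T1) with $1<p<2$.* Let $\psi(\beta)=\sup_{x\ge0}\{|\beta|x-(1-\varepsilon)x^p\}$. This function is homogeneous of degree $p/(p-1)>2$. Treating $|\beta|\le1$ and $|\beta|>1$ separately gives
$$\ln\mathbb E\exp(\beta X)\le C\beta^2+\psi(\beta).$$
By homogeneity the same bound holds for $S$. Taking $\beta=(1-\varepsilon)pt^{p-1}$ yields
$$\mathbb P(|S|>t)\le2\exp\big(-(1-\varepsilon)t^p+Ct^{2p-2}\big),$$
and $2p-2<p$.

*(T2).* If $|S|>t$, then one of three events occurs:

- Some summand exceeds $(1-\varepsilon)t$ in modulus. This has probability at most $(1+o(1))((1-\varepsilon)t)^{-q}$.
- Two summands exceed $\varepsilon t/q$ in modulus. This has probability $O(t^{-2q})$.
- The summands of modulus at most $\varepsilon t/q$ have a sum exceeding $\varepsilon t$ in modulus. By Bennett's inequality this has probability $O(t^{-2q})$.

This proves the tail claim. For any $t>0$,
$$W(u)\le ut^2+\sup_y\int_t^\infty2s\,\mathbb P(|S|>s)\,ds.$$
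The upper bounds follow with $t=(1+\varepsilon)\ln^{1/p}(1/u)$ under (T1), and $t=u^{-1/q}$ under (T2).

For the lower bounds take $S=X$, and let $\varphi$ be the largest admissible multiple of $\mathbf 1_{\{|X|>t\}}$. Use $t=(1-\varepsilon)\ln^{1/p}(1/u)$ under (T1), and $t=u^{-1/q}$ under (T2). ∎

## Appendix B: Proof of Proposition 5.5

Let $V_0$ be a large absolute constant, and choose $\rho$ so that $V=V_0$. By Lemma A.1, this $\rho$ has the order stated in the proposition, and $\rho,\tau\to0$ as $\delta\to0$. We show that $(\delta,\rho)$ is not strongly recoverable for small $\delta$. As in the RIP lower bound of [1], a single row is responsible.

Put $\eta=10^{-3}$ and fix an integer $M$ with $144M^{-1/2}\le\eta$. Let $a$ be the first row of $A$. After permuting columns and changing their signs, we may assume that $a(1)\ge a(2)\ge\dots\ge0$. The other rows remain i.i.d. and independent of $a$.

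By (T1) or (T2), Lemma A.1 and the law of large numbers, for small $\delta$ we have w.h.p.
$$a(2k)\ge\tfrac14\sqrt{V/k},\qquad a(Mk)\ge\tfrac13M^{-1/4}\sqrt{V/k}.$$
Lemma 4.3 gives $L_{2k}\le\eta$, $U_2\le\eta$ and $\|a\|_{(k)}\le2\sqrt V$. By (F1), the first $Mk$ columns with their first row removed form a matrix of squared norm at most $1+\eta$.

Let $x^*$ be the indicator of $\Lambda=\{k+1,\dots,2k\}$. Let $u$ and $v$ be multiples of the indicators of $\{1,\dots,k\}$ and $\{2k+1,\dots,Mk\}$, chosen so that
$$\langle a,u\rangle=\langle a,v\rangle=\langle a,x^*\rangle\le2\sqrt{kV}.$$
Their entries are at most $1$ and $12M^{-3/4}$ respectively. Therefore
$$\|A(x^*-u)\|^2\le3k,\qquad\|A(x^*-v)\|^2\le1.003k,\qquad\|v\|_1\le12M^{1/4}k.$$

Let $\bar x$ minimize (3.7) with $\omega^2=3/\eta$. Put $\Gamma=\operatorname{supp}\bar x$, $d=x^*-\bar x$ and $r=Ad$. Comparison with $u$ gives $\|r\|^2\le3k$ and $|\Gamma\cap\Lambda|\le\eta k$, so $\bar x\ne x^*$. The first entry of $r$ shows that, for large $V_0$,
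$$2\sqrt V\,\|d_\Gamma\|\ge\sum_{j\in\Lambda\setminus\Gamma}a(j)-\sqrt{3k}\ge\tfrac15\sqrt{kV}.$$
Consequently
$$\|r\|^2\ge(1-\eta)\big(|\Lambda\setminus\Gamma|+\|d_\Gamma\|^2\big)\ge1.007k.$$
Since $\langle r,A\bar x\rangle=0$, we obtain
$$\|v\|_1\max_{j\notin\Lambda}|g_j(\bar x)|\ge\langle r,Av\rangle=\|r\|^2-\langle r,A(x^*-v)\rangle\ge10^{-3}k.$$

By Lemma 3.4, $\bar x$ is a strict fixed point for all $\alpha\le\alpha_1$, where $\alpha_1>0$ is an absolute constant independent of $V_0$. Choose $V_0>1+2/\alpha_1$. Theorem 5.1(c) then gives divergence for every $\alpha\ge\alpha_1$, so $(\delta,\rho)$ is not strongly recoverable.

The comparison with $\rho_W$ follows from Corollary 5.4, because $(p+4)/(3p)<2/p$ and $4/(3q-4)<2/(q-2)$. ∎
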